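# A short derivation of the joint eigenvalue density for the difference of two complex Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the matrix $H=a_1W_1-a_2W_2$, where $a_1,a_2>0$ and $W_1,W_2$ are independent $n\times n$ complex Wishart matrices with identity covariance and $n_1,n_2\ge n$ degrees of freedom. Kumar and Sai Charan found two determinantal expressions for its joint eigenvalue density, one from a unitary group integral and one from the derivative principle. We prove both, with their normalization constants, without assuming either tool. Apart from Weyl's integration formula and standard Fourier analysis, the proof needs only a count of polynomial degrees. The count shows that two unitary operators are triangular with the same diagonal, and hence equal. Row operations then convert one expression into the other. The correlation functions and the closed forms of the weights are also recovered.

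## 1. Introduction

Sums of independent unitarily invariant matrices are among the composite random matrix models that can often be solved at finite dimension. Kuijlaars and Román showed that polynomial ensembles of derivative type, also called Pólya ensembles, are closed under addition [1]. This class and its correlation kernels have since been studied in detail [2–4].

The weighted difference of two complex Wishart matrices is an example of interest for the comparison of covariance matrices and of quantum states. Kumar and Sai Charan obtained its joint eigenvalue density in two forms [5]. The first rests on a unitary group integral of Kieburg, Kuijlaars and Stivigny [6], and the second on the derivative principle [7–9]. They compared the two forms symbolically for particular parameters, but left open a direct proof that they agree.

The shortest earlier route known to us is to apply the addition theorem of [1] to $a_1W_1$ and $-a_2W_2$. The work is then done by the Harish-Chandra–Itzykson–Zuber (HCIZ) formula [10, 11]. Its usual proofs go through radial parts of differential operators, the heat equation, character expansions or symplectic localization; see [12]. One can also add rank-one terms one at a time, which requires the secular equation, its Jacobian and interlacing; compare [13, 14].

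In the present work, a count of degrees takes the place of these calculations. We use it to prove equation (10) below, which relates the Fourier transforms on Hermitian matrices and on their eigenvalues. That identity is an integrated form of the HCIZ formula and is due to Harish-Chandra [10]. Its use for sums of matrices follows [1, 9].

The setting of our proof also has precedents. Multiplication by the Vandermonde determinant is the free-fermion map of Brézin, Itzykson, Parisi and Zuber [15]. Vergne used the oscillator representation to prove a non-compact version of the identity [16]. Miglioli showed that the HCIZ formula is equivalent to the unitarity of the Vandermonde map between Segal–Bargmann spaces [17]. He deduced that unitarity from Harish-Chandra's radial-part formula, or from the orthogonality of Schur functions in the Ginibre ensemble.

Our contribution is to observe that no differential operator or character is needed. On ordinary $L^2$ spaces, unitarity of the Vandermonde map is just Weyl's formula, and the two Fourier transforms need only be compared on leading terms. We are not aware of an earlier appearance of this shortcut. The resulting derivation evaluates no group integral and does not use the Wishart density.

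Section 2 states and proves the two expressions for the joint density. Section 3 deduces the correlation functions, and section 4 gives a summary. The appendix writes the weights in terms of special functions and is not needed for section 2.

## 2. Joint eigenvalue density for the weighted difference

Let $n_1,n_2\ge n\ge1$ be integers and let $a_1,a_2>0$. Take independent matrices $G_1,G_2$ of sizes $n\times n_1$ and $n\times n_2$, whose entries are independent with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. We study

$$H=a_1W_1-a_2W_2,\qquad W_j=G_jG_j^\dagger .\tag{1}$$

Throughout, $N=n_1+n_2$ and $m=n(n-1)/2$. The Vandermonde determinant $\Delta(x)=\prod_{j<k}(x_k-x_j)=\det[x_k^{j-1}]$ is homogeneous of degree $m$.

The diagonal entries of $H$ involve different rows of $G_1$ and $G_2$, so they are independent. Each is a weighted difference of independent gamma variables of shapes $n_1$ and $n_2$. Their common characteristic function and density are therefore

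$$\Phi(\kappa)=(1-ia_1\kappa)^{-n_1}(1+ia_2\kappa)^{-n_2},\qquad w(\lambda)=\frac1{2\pi}\int_{\mathbb R}e^{-i\kappa\lambda}\Phi(\kappa)\,d\kappa .\tag{2}$$

Since $\Phi(\kappa)=O(|\kappa|^{-N})$, we may differentiate under the integral $N-2$ times. Thus $w\in C^{N-2}(\mathbb R)$, and $N-2\ge n-1$.

We shall prove that the unordered eigenvalues of $H$ have the joint density

$$\mathcal P(\lambda)=\widetilde C\,\Delta(\lambda)\det\big[w^{(j-1)}(\lambda_k)\big]_{j,k=1}^n,\qquad \widetilde C=\frac{(-1)^m}{\prod_{j=1}^n j!},\tag{3}$$

and that this can also be written as

$$\mathcal P(\lambda)=C\,\Delta(\lambda)\det\big[f_j(\lambda_k)\big]_{j,k=1}^n .\tag{4}$$

Here, with $r_j=n_2-n+j$,

$$f_j(\lambda)=\int_{\max(0,-\lambda)}^\infty u^{r_j-1}e^{-u/a_2}\,(\lambda+u)^{n_1-1}e^{-(\lambda+u)/a_1}\,du ,\tag{5}$$

$$C=\frac{(-1)^m}{a_1^{nn_1}a_2^{nn_2}\prod_{j=1}^n\big[j!\,\Gamma(n_1)\Gamma(n_2-j+1)\big]} .\tag{6}$$

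These are the two expressions of [5]. To match the notation there, put $u=a_2\omega$ in (5), and use $\Gamma(n_1)=\Gamma(j)\Gamma(n_1-j+1)\binom{n_1-1}{j-1}$ in (6).

### 2.1. Fourier transform of invariant functions

We use two textbook inputs. The first is Weyl's integration formula. Give the space $\mathbb H$ of $n\times n$ Hermitian matrices the inner product $\operatorname{tr}XY$ and the associated volume $dX$. Call $F$ *invariant* if $F(UXU^\dagger)=F(X)$ for all unitary $U$, and abbreviate $F(\operatorname{diag}x)$ to $F(x)$. For an invariant $F$ that is nonnegative or integrable,

$$\int_{\mathbb H}F(X)\,dX=c\int_{\mathbb R^n}F(x)\,\Delta(x)^2\,dx,\qquad c=\frac{(2\pi)^m}{\prod_{j=1}^n j!}.\tag{7}$$

See [18], or equation (1.2) of [1]. Our $dX$ is $2^m$ times the product measure on the independent real components.

The second input concerns a Euclidean space $V$, which will be $\mathbb H$ or $\mathbb R^n$. The Fourier transform

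$$\mathcal F_VF(y)=(2\pi)^{-\dim V/2}\int_V e^{i\langle x,y\rangle}F(x)\,dx\tag{8}$$

is unitary on $L^2(V)$ and fixes the Gaussian $\gamma(x)=e^{-|x|^2/2}$. The functions $p\gamma$, with $p$ a polynomial, are dense in $L^2(V)$; this is the completeness of the Hermite functions [19].

Differentiating under the integral gives $\mathcal F_V(p\gamma)=p(-i\partial)\gamma$. Consequently, if $\deg p\le d$, then

$$\mathcal F_V(p\gamma)=\big(i^dp+\text{terms of degree less than }d\big)\,\gamma .\tag{9}$$

Now define $JF(x)=\sqrt c\,\Delta(x)F(x)$. By (7), $J$ is a unitary map from the invariant functions in $L^2(\mathbb H)$ onto the space $\mathcal A$ of antisymmetric functions in $L^2(\mathbb R^n)$. Its inverse divides by $\sqrt c\,\Delta$ and evaluates the resulting symmetric function at the eigenvalues. Fourier transforms commute with orthogonal changes of variables, so they preserve invariance and antisymmetry. We claim that

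$$\mathcal F_{\mathbb R^n}=i^m\,J\,\mathcal F_{\mathbb H}\,J^{-1}\qquad\text{on }\mathcal A.\tag{10}$$

Both sides are unitary operators on $\mathcal A$. To compare them, consider the finite-dimensional spaces

$$\mathcal A_d=\{p\gamma:\ p\text{ is an antisymmetric polynomial},\ \deg p\le m+d\}.$$

Their union is dense in $\mathcal A$, as one sees by antisymmetrizing an approximation $p\gamma$.

Every antisymmetric polynomial is $\Delta$ times a symmetric one, so $\mathcal A_{-1}=\{0\}$. A symmetric polynomial of degree at most $d$ in the eigenvalues of $X$ is a linear combination of products $\operatorname{tr}X^{k_1}\cdots\operatorname{tr}X^{k_s}$ with $k_1+\dots+k_s\le d$. Conversely, an invariant polynomial restricts to a symmetric polynomial of no larger degree. Hence

$$J^{-1}\mathcal A_d=\{P\gamma:\ P\text{ is an invariant polynomial on }\mathbb H,\ \deg P\le d\}.$$

Apply (9) on $\mathbb R^n$ with degree $m+d$, and on $\mathbb H$ with degree $d$. If $T$ denotes *either* side of (10), we obtain

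$$T\psi-i^{m+d}\psi\in\mathcal A_{d-1}\qquad\text{for all }\psi\in\mathcal A_d .\tag{11}$$

Choose an orthonormal basis of $\mathcal A_0$, extend it to one of $\mathcal A_1$, and so on. By (11), the two operators preserve each $\mathcal A_d$, and their matrices there are triangular with the same diagonal. But a triangular unitary matrix is diagonal. The operators therefore agree on every $\mathcal A_d$, and by density on $\mathcal A$. This proves (10).

### 2.2. Expression based on derivatives

The law of $H$ is unchanged by unitary conjugation, so $\chi(K)=\mathbb E\,e^{i\operatorname{tr}KH}$ is an invariant function. For diagonal $K$, independence of the diagonal entries gives

$$\chi(\kappa)=\prod_{k=1}^n\Phi(\kappa_k).\tag{12}$$

The polynomial $\Delta^2$ has degree $2n-2\le N-2$ in each variable, so $\chi$ is integrable on $\mathbb H$ by (7). By Fourier inversion, $H$ has a bounded, continuous, invariant density $F$. In particular $F\in L^2(\mathbb H)$, and $\mathcal F_{\mathbb H}F=(2\pi)^{-n^2/2}\chi$.

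Applying (10) to $JF$ yields

$$\mathcal F_{\mathbb R^n}(\Delta F)(\kappa)=(2\pi)^{-n^2/2}\,\Delta(i\kappa)\prod_{k=1}^n\Phi(\kappa_k).$$

We invert this with the help of (2). Each factor $i\kappa_k$ becomes $-\partial/\partial\lambda_k$, so

$$\Delta(\lambda)F(\lambda)=(2\pi)^{-m}\Delta(-\partial)\prod_{k=1}^n w(\lambda_k)=\frac{(-1)^m}{(2\pi)^{m}}\det\big[w^{(j-1)}(\lambda_k)\big]_{j,k=1}^n .\tag{13}$$

Both sides are continuous, so the equality holds everywhere. By (7), the eigenvalue density is $c\,\Delta^2F$. Multiplying (13) by $c\,\Delta(\lambda)$ gives (3), including its constant.

### 2.3. Expression based on integrals

Put $b_j=\Gamma(n_1)\Gamma(r_j)a_1^{n_1}a_2^{r_j}$. The convolution (5) says that $f_j/b_j$ is the continuous density of a weighted difference of independent gamma variables of shapes $n_1$ and $r_j$. Its characteristic function is $(1+ia_2\kappa)^{n-j}\Phi(\kappa)$, and hence

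$$f_j=b_j\,(1-a_2\partial)^{n-j}w.\tag{14}$$

Take the factors $b_j$ out of $\det[f_j(\lambda_k)]$ and reverse the order of the rows, which contributes $(-1)^m$. Row $j$ is now $(-a_2)^{j-1}w^{(j-1)}$ plus lower derivatives, and row operations remove the latter. The total factor is $a_2^m\prod_jb_j$. Since $\sum_jr_j=nn_2-m$, we find

$$\det[f_j(\lambda_k)]=a_1^{nn_1}a_2^{nn_2}\prod_{j=1}^n\big[\Gamma(n_1)\Gamma(n_2-j+1)\big]\ \det\big[w^{(j-1)}(\lambda_k)\big].\tag{15}$$

This turns (3) into (4) with the constant (6), and completes the proof. It is also the direct verification of equivalence that was left open in [5].

## 3. Correlation functions

The correlation functions

$$R_r(\lambda_1,\dots,\lambda_r)=\frac{n!}{(n-r)!}\int\mathcal P(\lambda)\,d\lambda_{r+1}\cdots d\lambda_n,\qquad 1\le r\le n,$$

follow from the known biorthogonalization of Pólya ensembles [1, 3], which we include for completeness. With $L=(1-a_1\partial)^{n_1}(1+a_2\partial)^{n_2}$, set

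$$p_k(\lambda)=L\lambda^k,\qquad q_k(\lambda)=\frac{(-1)^k}{k!}\,w^{(k)}(\lambda),\qquad 0\le k\le n-1 .\tag{16}$$

Each $p_k$ is monic of degree $k$, so (3) reads

$$\mathcal P(\lambda)=\frac1{n!}\det[p_{j-1}(\lambda_k)]\,\det[q_{j-1}(\lambda_k)].\tag{17}$$

The moment generating function of $w$ is $(1-a_1s)^{-n_1}(1+a_2s)^{-n_2}$. Thus $\int(Le^{s\lambda})\,w\,d\lambda=1$ for small $s$. Comparing powers of $s$ gives $\int(L\lambda^l)\,w\,d\lambda=\delta_{l0}$. The derivatives of $w$ decay exponentially by (A.3) and its reflected form, so integration by parts yields

$$\int p_jq_k\,d\lambda=\frac1{k!}\int L(\partial^k\lambda^j)\,w\,d\lambda=\delta_{jk}.$$

For any density of the form (17) with biorthonormal $p_j,q_k$, one has [20]

$$R_r=\det[S(\lambda_j,\lambda_k)]_{j,k=1}^r,\qquad S(\lambda,\mu)=\sum_{k=0}^{n-1}p_k(\lambda)\,q_k(\mu).\tag{18}$$

In particular, the spectral density is $S(\lambda,\lambda)/n$.

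By Cramer's rule, the kernel given in [5] is $\sum_{j,k}\lambda^{k-1}(h^{-1})_{kj}f_j(\mu)$, where $h_{jk}=\int\lambda^{k-1}f_j\,d\lambda$. This expression is unchanged by a change of basis in either family of functions. By (14), the $f_j$ and the $q_k$ span the same space, so that kernel equals (18).

## 4. Summary and conclusion

We have derived both expressions of Kumar and Sai Charan for the joint eigenvalue density of $a_1W_1-a_2W_2$, for all integers $n_1,n_2\ge n$ and all positive weights. The only change of variables on matrix space is Weyl's formula. The step usually supplied by a group integral is supplied by the degree count (11). The smoothness of $w$, obtained in [5] from hypergeometric transformations, follows from the decay of $\Phi$. The large-dimension and fixed-trace results of [5] are separate questions and have not been treated here.

The argument also shows what is special about complex matrices. Their Jacobian $\Delta^2$ is the square of a polynomial, so the map $J$ is unitary and at the same time compatible with degrees. For real symmetric matrices, the corresponding factor $|\Delta|^{1/2}$ is not a polynomial when $n\ge2$, and the argument does not apply.

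## Appendix A. Closed forms of the weights

We recover here the explicit weights of [5]. Put $\beta=1/a_1+1/a_2$ and $s_j=n_1+r_j$. For $a,z>0$, the Tricomi function satisfies

$$\Gamma(a)\,U(a,b,z)=\int_0^\infty e^{-zt}t^{a-1}(1+t)^{b-a-1}dt .$$

In (5), substitute $u=\lambda t$ if $\lambda>0$, and $u=-\lambda(1+t)$ if $\lambda<0$. At $\lambda=0$ the integral is a gamma integral. This gives

$$f_j(\lambda)=\begin{cases}\Gamma(n_1)\,(-\lambda)^{s_j-1}e^{\lambda/a_2}\,U(n_1,s_j,-\beta\lambda),&\lambda<0,\\[2pt] \Gamma(s_j-1)\,\beta^{1-s_j},&\lambda=0,\\[2pt] \Gamma(r_j)\,\lambda^{s_j-1}e^{-\lambda/a_1}\,U(r_j,s_j,\beta\lambda),&\lambda>0.\end{cases}\tag{A.1}$$

Next, $w=f_n/b_n$. For $\lambda\ge0$, expanding $(\lambda+u)^{n_1-1}$ in (5) by the binomial theorem gives

$$w(\lambda)=\sum_{\nu=1}^{n_1}\binom{N-\nu-1}{n_2-1}\frac{a_1^{n_2-\nu}a_2^{n_1-\nu}}{(a_1+a_2)^{N-\nu}}\,\frac{\lambda^{\nu-1}e^{-\lambda/a_1}}{\Gamma(\nu)} .\tag{A.2}$$

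Leibniz's rule, together with the series $L_{\nu-1}^{(j-\nu)}(x)=\sum_{l=0}^{\nu-1}\binom{j-1}{\nu-1-l}(-x)^l/l!$ for the Laguerre polynomial, shows that

$$\partial^{j-1}\big[x^{\nu-1}e^{-x}/\Gamma(\nu)\big]=(-1)^{\nu-j}e^{-x}L_{\nu-1}^{(j-\nu)}(x).$$

Hence, for $\lambda>0$,

$$w^{(j-1)}(\lambda)=\sum_{\nu=1}^{n_1}\binom{N-\nu-1}{n_2-1}\frac{(-1)^{\nu-j}a_1^{n_2-j}a_2^{n_1-\nu}}{(a_1+a_2)^{N-\nu}}\,e^{-\lambda/a_1}L_{\nu-1}^{(j-\nu)}\!\Big(\frac{\lambda}{a_1}\Big).\tag{A.3}$$

Exchanging $(n_1,a_1)$ with $(n_2,a_2)$ reflects $w$. The formula for $\lambda<0$ is therefore obtained from (A.3) by making this exchange, replacing $\lambda$ by $-\lambda$, and multiplying by $(-1)^{j-1}$.

For $j\le N-1$, we already know from (2) that $w^{(j-1)}$ is continuous, so both formulas extend to $\lambda=0$ and agree there. To evaluate them, use $L_{\nu-1}^{(j-\nu)}(0)=\binom{j-1}{\nu-1}$ and

$$\binom{N-l-2}{n_2-1}=\binom{N-2}{n_2-1}\frac{(1-n_1)_l}{(2-N)_l},\qquad 0\le l\le n_1-1,$$

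where $(a)_l$ is the rising factorial. We obtain

$$w^{(j-1)}(0)=\binom{N-2}{n_2-1}\frac{(-1)^{j-1}a_1^{n_2-j}a_2^{n_1-1}}{(a_1+a_2)^{N-1}}\ {}_2F_1\Big(1-j,\,1-n_1;\,2-N;\,\frac{a_1+a_2}{a_2}\Big),\tag{A.4}$$

where the series terminates at the power $\min(j,n_1)-1$.
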